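\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\chv}{{\mathbf c}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calL}{{\mathcal L}}
\newcommand{\calQ}{{\mathcal Q}}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Polynomial formulas for characteristic imsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian network structure is encoded by its characteristic imset, a $0$-$1$-vector with one entry for each set of at least two variables. The usual quality criteria for learning are affine functions of this vector. Hemmecke, Lindner and Studen\'y showed that the entries for pairs and triples determine all other entries, and that they do not do so linearly.

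We determine the degree of this dependence up to a constant factor. The entry of a set of $n\geq 3$ variables is a polynomial of degree at most $7(n-2)$ in the entries for pairs and triples, and every such polynomial that is valid for all acyclic directed graphs has degree at least $n-2$. The degree is linear even though verifying the value of the entry can require reading $n(n-1)/6$ pairs and triples. For decomposable models we show that the least degree in the entries for pairs is exactly $2n-3$. For these models we also prove that low degree forces long formulas: if $2n-3\leq d\leq n^2/24$, then the least number of monomials in a formula of degree at most $d$ is $2^{\Theta(n^2/d)}$.
\end{abstract}

\section{Introduction}

A {\em Bayesian network} describes conditional independences among random variables by means of an acyclic directed graph \cite{Lau96}. In score-based {\em learning} one looks for a graph $G$ that maximizes a {\em quality criterion} $\calQ(G,D)$ for given data $D$. Several graphs may describe the same independences, so the real object of the search is an equivalence class of graphs, called a {\em Bayesian network structure}.

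Hemmecke, Lindner and Studen\'y \cite{HLS} represent such a structure by its {\em characteristic imset} $\chv_G$. This $0$-$1$-vector has an entry $\chv_G(T)$ for every set $T$ of at least two nodes, and every score equivalent and decomposable criterion is affine in it. The convex hull of these vectors has since been studied in detail \cite{CHS17,Res23,SH11}, and so has its analogue for decomposable models, that is, for chordal graphs \cite{SC17}.

The price of an affine objective is an exponential number of coordinates, and almost all of them are redundant. By Corollary 3.8 of \cite{HLS}, the entries for pairs and triples determine the whole imset. Hence the entry of an $n$-element set is a polynomial in the entries of its pairs and triples, of degree at most $\binom n2+\binom n3$. On the other side, it is observed in \cite{HLS}, as a consequence of Lemma 3.9 there, that degree one is impossible for $n\geq4$. To our knowledge, the least possible degree has not been studied further. It measures how nonlinear the learning problem becomes when only the cubically many coordinates for pairs and triples are kept.

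We show that, for $n\geq3$ and for formulas valid on all acyclic directed graphs, this degree lies between $n-2$ and $7(n-2)$. We do not determine the constant. If only the factors belonging to triples are counted, the answer is exactly $n-2$. If the entries of all sets with at most $k$ elements may be used, where $3\leq k\leq n$, then the degree is $(n-2)/(k-2)$ up to a factor of $21$.

The upper bound is the difficult part. To verify that the entry of an $n$-element set equals one, it can be necessary to read $n(n-1)/6$ entries for pairs and triples. For the same reason, every formula without cancellation has at least quadratic degree. Our formula is an alternating sum over the dissections of a polygon, and we bound the degree of its terms by factorizing a triangular matrix.

For decomposable models the results are sharper. Here the question is how to express, by a polynomial in the edges, that a chordal graph on $n$ nodes is complete. The obvious answer is one monomial of degree $\binom n2$. We show that the least degree is exactly $2n-3$. We also determine the cost of lowering the degree. For $2n-3\leq d\leq n^2/24$, the shortest formula of degree at most $d$ has $2^{\Theta(n^2/d)}$ monomials, whether or not it may use the entries for triples.

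The degree of a Boolean function as a real polynomial is a classical complexity measure \cite{NS94}. In our setting the function is defined only on a subset of the cube, and the saving comes from the relations that hold on this subset. The closest result of this kind known to us is due to Varchenko and Gelfand \cite{VG87}. They showed that every function on the chambers of a real hyperplane arrangement is a polynomial in the indicators of its half-spaces, of degree at most the rank. Their argument applies once the underlying undirected graph is fixed, and we use it in Theorem \ref{thm:triples}. Fixing that graph, however, already takes $\binom n2$ factors.

To summarize, the nonlinearity found in \cite{HLS} cannot be confined to any bounded degree, but it grows only linearly with the size of the set. The same bounds hold for each score equivalent and decomposable criterion, in terms of the largest set on which it depends (Corollaries \ref{cor:criteria} and \ref{cor:criteria-chordal}).

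\section{Basic concepts}

We fix a set $N$ of $n$ nodes and assume $n\geq3$ unless stated otherwise.

\subsection{Graphical concepts}

We write DAG for an acyclic directed graph. The symbol $[a\to b]$ is $1$ if the DAG under consideration has the arc $a\to b$, and $0$ otherwise. A {\em topological order} is a linear order of the nodes in which all arcs point forward. A node $u\in T$ is {\em terminal in $T$} if it has no child in $T$. The last node of $T$ in a topological order is an example.

An {\em immorality} is an induced subgraph $a\to c\leftarrow b$. An undirected graph is {\em chordal} if it has no induced cycle of length at least four. The chordal graphs are exactly the underlying graphs of the DAGs without immoralities \cite{Lau96}.

Place the nodes of $N$ at the corners of a convex polygon. A {\em dissection} is a set $\Delta$ of pairwise non-crossing diagonals, possibly empty. It cuts the polygon into {\em cells}, which we regard as cyclically ordered subsets of $N$. We have $|\Delta|\leq n-3$ and
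\begin{equation}\label{eq:cells}
\sum_{C\text{ cell of }\Delta}(|C|-2)=n-2 .
\end{equation}
Every dissection is a subset of one of the fewer than $4^n$ triangulations, so there are at most $8^n$ dissections.

\subsection{Characteristic imsets}

We take Theorem 3.2 of \cite{HLS} as the definition. For a DAG $G$ over $N$ and $T\subseteq N$ with $|T|\geq2$, the entry $\chv_G(T)$ is $1$ if some node of $T$ is a child of all other nodes of $T$, and $0$ otherwise. It depends only on the subgraph induced by $T$.

We abbreviate $x_{ab}=\chv_G(\{a,b\})$, which indicates whether $a$ and $b$ are adjacent. If $u$ is terminal in $T$, then no other node of $T$ can be a child of all the rest. Therefore
\begin{equation}\label{eq:terminal}
\chv_G(T)=\prod_{v\in T\setminus\{u\}}x_{uv}.
\end{equation}
The characteristic imset of a chordal graph is that of any acyclic orientation without immoralities. Its entry for $T$ is $1$ exactly when $T$ is a clique (Corollary 3.4 of \cite{HLS}).

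For fixed data $D$, every score equivalent and decomposable criterion can be written as
\begin{equation}\label{eq:criterion}
\calQ(G,D)=w_0+\sum_{T\subseteq N,\ |T|\geq2}w(T)\,\chv_G(T)
\end{equation}
with real coefficients \cite{HLS,Stu05}. We call the largest $|T|$ with $w(T)\neq0$ the {\em order} of $\calQ(\cdot,D)$.

\subsection{Polynomial formulas}

Let $\calG$ be a set of DAGs over $N$ and let $f$ be a real function on $\calG$. A {\em formula for $f$ on $\calG$} is a real polynomial in the entries $\chv_G(T)$, $|T|\in\{2,3\}$, whose value is $f(G)$ for every $G\in\calG$. Whenever other entries are allowed, or only those for pairs, we say so. If there is a formula of degree at most $d$, we say that $f$ {\em has degree at most $d$ on $\calG$}. Since all entries are $0$ or $1$, repeated factors in a monomial can be dropped.

We will often distinguish cases by the following rule. Suppose that $\calG$ is divided into parts whose indicator functions have degree at most $a$ on $\calG$, and that $f$ has degree at most $b$ on each part. Then $f$ has degree at most $a+b$ on $\calG$: multiply the formula for each part by the formula for its indicator and add.

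\section{Formulas for general Bayesian network structures}

As $\chv_G(T)$ depends only on the subgraph induced by $T$, it suffices to study the entry $\chv_G(N)$.

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
Let $3\leq k\leq n$. Every formula for $\chv_G(N)$ on all DAGs that uses the entries of sets with at most $k$ elements has degree at least $(n-2)/(k-2)$. If $k=3$, it has at least $2^{n-2}-1$ monomials, and one of them contains at least $n-2$ entries for triples.
\end{theorem}

\boproof Fix two nodes $a,b$ and let $\xi\in\{0,1\}^{N\setminus\{a,b\}}$. List first the nodes $v$ with $\xi_v=0$, then $a$ and $b$, and then the nodes with $\xi_v=1$. Let $G$ contain all forward arcs except the one between $a$ and $b$. By (\ref{eq:terminal}) we have $\chv_G(T)=1$ if $\{a,b\}\not\subseteq T$, and
\begin{equation}\label{eq:or}
\chv_G(T)=1-\prod_{v\in T\setminus\{a,b\}}(1-\xi_v)\qquad\text{if }\{a,b\}\subseteq T .
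\end{equation}
A function on a Boolean cube is represented by a unique multilinear polynomial. For $\chv_G(N)$ this polynomial has degree $n-2$, whereas each permitted entry has degree at most $k-2$. This gives the first claim.

If $k=3$, then $\chv_G(\{a,b,v\})=\xi_v$ and all other permitted entries are constant. So each monomial of the formula becomes zero or a single monomial in $\xi$. All $2^{n-2}-1$ non-constant multilinear monomials occur in (\ref{eq:or}) for $T=N$, and the remaining claims follow. \eoproof

If the entries for pairs may be used free of charge, the bound $n-2$ is attained. The reduction to forests in the next proof is the argument of Varchenko and Gelfand \cite{VG87}.

\begin{theorem}\label{thm:triples}
There is a formula for $\chv_G(N)$ on all DAGs in which every monomial contains at most $n-2$ entries for triples.
\end{theorem}

\boproof The indicator of a given underlying graph is a polynomial in the $x_{ab}$, so we may fix this graph. Let $U$ be the set of nodes adjacent to all others. If $U=\emptyset$ or $U=N$, then $\chv_G(N)$ is constant. Otherwise, let $\calE$ be the edge set of a spanning forest of the complementary graph. The pairs in $\calE$ cover exactly $N\setminus U$, and $|\calE|\leq n-|U|-1$.

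For $e\in\calE$ and $u\in U$ put $z_{eu}=\chv_G(e\cup\{u\})$. In a topological order of $G$, the equation $z_{eu}=1$ says that $u$ follows the later node of $e$. Also, $\chv_G(N)=1$ says that the last node lies in $U$. Thus
\[
\chv_G(N)=1-\prod_{u\in U}\Big(1-\prod_{e\in\calE}z_{eu}\Big).
\]
Regard the multilinear monomials in $z$ as bipartite graphs on $\calE\cup U$. For any cycle $e_1,u_1,\dots,e_t,u_t,e_{t+1}=e_1$ we have
\[
\prod_{l=1}^t z_{e_lu_l}\,(1-z_{e_{l+1}u_l})=0,
\]
since otherwise the later node of $e_1$ would precede itself. So a monomial containing a cycle can be replaced by monomials of smaller degree. In the end only forests remain, and they have at most $|\calE|+|U|-1\leq n-2$ edges. \eoproof

{\bf Remark.} Two observations suggest that the total degree might be quadratic. First, the complete graph and the complete graph without an edge $\{a,b\}$ are both chordal, and their imsets differ only on the supersets of $\{a,b\}$. Hence any collection of pairs and triples whose entries certify $\chv_G(N)=1$ for the complete graph must cover every pair, and so has at least $n(n-1)/6$ members. In particular, this is a lower bound on the degree of any formula that is a nonnegative combination of products of factors $\chv_G(T)$ and $1-\chv_G(T)$.

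Second, some functions of the structure do need quadratic degree. On the DAGs with a given topological order, the arcs are free Boolean variables, and by (\ref{eq:terminal}) the entries for pairs and triples have degree at most two in them. So every formula for the indicator of completeness on all DAGs has degree at least $n(n-1)/4$. \eoproof

\subsection{Dissections of a polygon}\label{sec:dissections}

Let $G$ be a DAG. Take a sequence of distinct nodes and name them $1,\dots,m$ in this order, which need not be related to the arcs of $G$. Let $J$ be the $m\times m$ matrix with $J_{i,i+1}=1$ and zeros elsewhere. We define strictly upper triangular matrices $Z,A,B$ by recursion on $j-i$:
\begin{equation}\label{eq:ZAB}
Z_{ij}=J_{ij}+\sum_{i<k<j}A_{ik}B_{kj},\qquad
A_{ij}=[i\to j]\,Z_{ij},\qquad B_{ij}=[j\to i]\,Z_{ij}.
\end{equation}
Only common children $k$ of $i$ and $j$ contribute to the sum. We further put
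\[
F=(I-A)(I-B).
\]
For $i<j$ this means
\begin{equation}\label{eq:F}
F_{ij}=-A_{ij}-B_{ij}+\sum_{i<k<j}A_{ik}B_{kj}=(1-x_{ij})Z_{ij}-J_{ij}.
\end{equation}
The $(i,j)$ entry of each of these matrices depends only on $G$ and on the part of the sequence from $i$ to $j$. We call $j-i$ the {\em length} of this entry.

Now let $C\subseteq N$ be cyclically ordered, with $|C|\geq2$. For distinct $i,j\in C$, the symbols $J_{ij},Z_{ij},A_{ij},B_{ij},F_{ij}$ refer to the sequence that runs around $C$ from $i$ to $j$. We define
\[
\Phi(C)=\sum_{\{i,j\}\subseteq C}Z_{ij}Z_{ji},
\]
where the sum is over unordered pairs of distinct nodes. If $|C|=2$, then $\Phi(C)=1$.

\begin{lemma}\label{lem:ear}
Let $|C|\geq3$, let $u$ be terminal in $C$, and let $a,b$ be the two nodes next to $u$ in the cyclic order. Then
\[
\Phi(C)=x_{au}\,x_{bu}\,\Phi(C\setminus\{u\}).
\]
In particular, $\Phi(C)=\chv_G(C)$ if $|C|=3$.
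\end{lemma}

\boproof As $u$ has no child in $C$, an entry $Z_{ij}$ of length at least two vanishes if $u\in\{i,j\}$. Hence pairs containing $u$ contribute nothing to $\Phi(C)$. For any other pair, $u$ is an interior node of exactly one of the two sequences, say the one from $i$ to $j$. It suffices to show $Z_{ij}=x_{au}x_{bu}Z'_{ij}$, where $Z'$ is computed with $u$ deleted.

If $u$ is the only interior node, both sides equal $x_{iu}x_{ju}$. Otherwise consider
\[
Z_{ij}=\sum_k\,[i\to k]\,[j\to k]\,Z_{ik}Z_{kj}.
\]
The term $k=u$ vanishes, because $Z_{iu}$ or $Z_{uj}$ has length at least two. In every other term, induction on the length applies to the factor that has $u$ in its interior. This proves the recursion. The statement for $|C|=3$ follows from (\ref{eq:terminal}). \eoproof

\begin{lemma}\label{lem:dissection}
For every DAG $G$ and every placement of $N$ on a convex polygon,
\begin{equation}\label{eq:dissection}
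\chv_G(N)=\sum_{\Delta}(-1)^{n-3-|\Delta|}\prod_{C\text{ cell of }\Delta}\Phi(C),
\end{equation}
where the sum is over all dissections.
\end{lemma}

\boproof Let $u$ be terminal in $N$. The dissection that consists of all $n-3$ diagonals at $u$ contributes $\prod_{v\neq u}x_{uv}=\chv_G(N)$. We cancel the other dissections in pairs.

Given another dissection $\Delta$, list the nodes joined to $u$ by a side or by a diagonal of $\Delta$, in their order along the polygon. Let $a,b$ be the first two successive members of this list that are not neighbours on the polygon. Then $a,u,b$ are successive corners of a cell, so the diagonal $ab$ crosses no member of $\Delta$. Remove $ab$ if it belongs to $\Delta$, and add it otherwise.

This operation does not change the list, so it is an involution, and it reverses the sign. It exchanges one cell $C$ with the two cells $\{a,u,b\}$ and $C\setminus\{u\}$. By Lemma \ref{lem:ear} we have $\Phi(C)=\Phi(\{a,u,b\})\,\Phi(C\setminus\{u\})$, so the two terms cancel. \eoproof

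The entries of $Z$, $A$ and $B$ can differ between DAGs with the same characteristic imset, so in general they have no formulas. The next lemma eliminates them in favour of $F$.

\begin{lemma}\label{lem:cycle}
Let $C$ be cyclically ordered, with $|C|\geq3$. Then
\begin{equation}\label{eq:cycle}
\Phi(C)=\sum_{t\geq2}\ \sum_{\{i_1,\dots,i_t\}\subseteq C}\ \prod_{l=1}^t(-F_{i_li_{l+1}})
+\sum_{\{i,j\}\subseteq C}(F_{ij}+J_{ij})(F_{ji}+J_{ji}).
\end{equation}
Here each subset is taken once and is listed in cyclic order, with $i_{t+1}=i_1$.
\end{lemma}

\boproof In the first sum substitute $-F_{ij}=A_{ij}+B_{ij}-\sum_kA_{ik}B_{kj}$ and expand. Each resulting product goes once around $C$ through some $p\geq2$ nodes, and each of its $p$ steps carries the letter $A$ or $B$. If all letters are equal, the product is zero because $G$ is acyclic.

Otherwise there are $h$ nodes at which an $A$ is followed by a $B$, where $1\leq h\leq p/2$. The product arises once for each choice of those among the $h$ nodes that serve as summation indices $k$, provided that at least two of the $p$ nodes are not chosen. Each chosen node contributes a factor $-1$. For $p\geq3$ all choices are allowed, and the coefficient is $(1-1)^h=0$. For $p=2$ only the empty choice is allowed. Hence the first sum equals
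\[
\sum_{\{i,j\}}(A_{ij}B_{ji}+B_{ij}A_{ji})=\sum_{\{i,j\}}x_{ij}Z_{ij}Z_{ji}.
\]
By (\ref{eq:F}), the second sum equals $\sum_{\{i,j\}}(1-x_{ij})Z_{ij}Z_{ji}$. \eoproof

\subsection{A formula of linear degree}

It remains to find formulas of linear degree for the entries of $F$. We do this by an induction that also treats weighted versions of $F$. The weights single out children of a node that can be recognized from the imset.

\begin{definition}\rm
A {\em marker} is given by an ordered pair $(r,s)$ of distinct nodes together with one of the two hypotheses ``$r$ and $s$ are not adjacent'' and ``$r\to s$''. Its {\em domain} is the set of DAGs that satisfy the hypothesis. For a DAG in the domain, the marker is the function $\mu_{rs}:N\to\{0,1\}$ with
\[
\mu_{rs}(v)=1\quad\Longleftrightarrow\quad s\to v\ \text{ and }\ [r\to v]\neq[r\to s].
\]
We speak of a {\em marker on $\calG$} if $\calG$ is contained in its domain.
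\end{definition}

\begin{lemma}\label{lem:marker}
Let $\mu_{rs}$ be a marker.
\begin{itemize}
\item[(a)] For each node $v$, the value $\mu_{rs}(v)$ has degree at most one on the domain.
\item[(b)] Let $u$ be a node, and let $\calG$ be the part of the domain where $\mu_{rs}(u)=1$, assumed non-empty. On $\calG$, the nodes $r$ and $s$ are ancestors of $u$, and $\mu_{ru}$ and $\mu_{su}$ are markers. Moreover,
\[
\mu_{rs}(v)=(1-\mu_{ru}(v))\,(1-\mu_{su}(v))\qquad\text{if $v=u$ or $u\to v$.}
\]
\end{itemize}
\end{lemma}

\boproof (a) The marker vanishes at $r$ and $s$, so let $v$ be a third node. If $r$ and $s$ are not adjacent, then $\mu_{rs}(v)=\chv_G(\{r,s,v\})$. If $r\to s$, then
\[
\mu_{rs}(v)=x_{sv}-\chv_G(\{r,s,v\}).
\]
Indeed, both sides equal $1-[r\to v]$ if $s\to v$, and both vanish otherwise.

(b) On $\calG$ we have $s\to u$. Under the first hypothesis we also have $r\to u$. Under the second we have $r\to s\to u$ and $[r\to u]=0$, so $r$ and $u$ are not adjacent. This proves the first assertions. Both sides of the identity are $1$ for $v=u$. For a child $v$ of $u$, each side is $1$ exactly when $[r\to v]=[r\to u]$ and $[s\to v]=[s\to u]$. \eoproof

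We return to a sequence $1,\dots,m$ as in Section \ref{sec:dissections}. For a real function $g$ on $N$, which may depend on $G$, put
\[
M[g]=(I-A)\,\diag(g(1),\dots,g(m))\,(I-B).
\]
This matrix is upper triangular with diagonal entries $g(i)$. It is linear in $g$, and $M[1]=F$. Two more properties are immediate from the definition.
\begin{itemize}
\item {\em Locality.} For $i<j$, let $W_{ij}$ be the set of nodes $v$ such that $v=i$ or $i\to v$, and also $v=j$ or $j\to v$. Then $M[g]_{ij}$ depends only on the values of $g$ on $W_{ij}$.
\item {\em Product rule.} $M[gh]=M[g]\,F^{-1}M[h]$.
\end{itemize}
We insert the finite series $F^{-1}=\sum_{t\geq0}(I-F)^t$ into the product rule and separate the terms that contain an entry of full length $j-i$. This gives
\begin{equation}\label{eq:product}
M[gh]_{ij}=h(j)\,M[g]_{ij}+g(i)\,M[h]_{ij}-g(i)h(j)\,F_{ij}+R_{ij}(g,h).
\end{equation}
Each term of the remainder $R_{ij}(g,h)$ belongs to a subdivision $i=k_0<k_1<\dots<k_t=j$ with $t\geq2$. Up to sign, it is a product of one $(k_{l-1},k_l)$ entry of $M[g]$, $F$ or $M[h]$ for each $l$, possibly multiplied by $g(i)$, by $h(j)$, or by both. There are four terms for each subdivision. For $j=i+1$ the remainder is zero.

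\begin{lemma}\label{lem:main}
Let $i<j$ and $\ell=j-i$.
\begin{itemize}
\item[(a)] $F_{ij}$ has degree at most $6\ell-5$ on all DAGs.
\item[(b)] For every marker $\mu$, the entry $M[\mu]_{ij}$ has degree at most $6\ell-3$ on the domain of $\mu$.
\end{itemize}
The formulas can be chosen with integer coefficients and $2^{O(\ell)}$ monomials.
\end{lemma}

\boproof We prove (a) and (b) together by induction on $\ell$. Let $g,h$ be markers on a set $\calG$. By induction, the product of the $t\geq2$ matrix entries in a term of $R_{ij}(g,h)$ has degree at most $6\ell-3t\leq6\ell-6$ on $\calG$. By Lemma \ref{lem:marker}(a), the remainder therefore has degree at most $6\ell-4$ on $\calG$. If $g(i)=h(j)=0$ throughout $\calG$, it has degree at most $6\ell-6$. Both bounds are trivial for $\ell=1$, so the following steps also cover the start of the induction.

{\em Step 1: markers that vanish at both ends.} Let $g,h$ be markers on $\calG$ that vanish at $i$ and $j$ throughout $\calG$. Then (\ref{eq:product}) reads $M[gh]_{ij}=R_{ij}(g,h)$. Since $g^2=g$ and $h^2=h$, it follows that all three of
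\[
M[g]_{ij},\qquad M[h]_{ij},\qquad M[gh]_{ij}
\]
have degree at most $6\ell-6$ on $\calG$.

{\em Step 2: proof of (a).} If $i$ and $j$ are adjacent, then $F_{ij}$ is the constant $-J_{ij}$ by (\ref{eq:F}). If they are not adjacent, then $W_{ij}$ is the set of their common children. The marker $\mu_{ij}$ equals $1$ on this set and vanishes at $i$ and $j$. Locality gives $F_{ij}=M[1]_{ij}=M[\mu_{ij}]_{ij}$, and Step 1 applies. Distinguishing the two cases costs one factor, so (a) holds.

{\em Step 3: a marker that equals one at an end.} Let $\mu=\mu_{rs}$ and $\{u,u'\}=\{i,j\}$. Let $\calG$ be the part of the domain where $\mu(u)=1$. We claim that $M[\mu]_{ij}$ has degree at most $6\ell-4$ on $\calG$, and we may assume that $\calG$ is not empty.

Put $g=\mu_{ru}$ and $h=\mu_{su}$. These are markers on $\calG$ that vanish at $u$. Lemma \ref{lem:marker}(b) and locality give
\[
M[\mu]_{ij}=F_{ij}-M[g+h-gh]_{ij}\qquad\text{on }\calG .
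\]
Divide $\calG$ into four parts according to the values $g(u')$ and $h(u')$. The indicators of the parts have degree at most two. In view of (a), it suffices to show that $M[g+h-gh]_{ij}$ has degree at most $6\ell-6$ on each part. On the part with $g(u')=h(u')=0$ this is Step 1.

Consider any other non-empty part. There $u\to u'$, so $r$ and $s$ are ancestors of $u'$. The values $[r\to u]$ and $[s\to u]$ are constant on $\calG$, and together with $g(u')$ and $h(u')$ they determine $[r\to u']$ and $[s\to u']$. Hence $g'=\mu_{ru'}$ and $h'=\mu_{su'}$ are markers on this part. They vanish at both $u$ and $u'$, since neither is a child of $u'$.

The set $W_{ij}$ now consists of $u'$ and the common children of $u$ and $u'$. On this set, $g(v)$ indicates that $[r\to v]\neq[r\to u]$, and $g'(v)$ indicates that $[r\to v]\neq[r\to u']$. So on $W_{ij}$ we have $g=g'$ if $g(u')=0$, and $g=1-g'$ if $g(u')=1$. The same holds for $h$ and $h'$. By locality, $M[g+h-gh]_{ij}$ is thus a fixed integer combination of
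\[
F_{ij},\qquad M[g']_{ij},\qquad M[h']_{ij},\qquad M[g'h']_{ij}.
\]
The first is the constant $-J_{ij}$, because $i$ and $j$ are adjacent. Step 1 applies to the other three, and the claim follows.

{\em Step 4: proof of (b).} For $g=h=\mu$, equation (\ref{eq:product}) becomes
\[
M[\mu]_{ij}=\mu(j)\,M[\mu]_{ij}+\mu(i)\,M[\mu]_{ij}-\mu(i)\mu(j)\,F_{ij}+R_{ij}(\mu,\mu).
\]
In a term $\mu(u)M[\mu]_{ij}$ we may replace $M[\mu]_{ij}$ by the formula from Step 3, since the term is zero wherever $\mu(u)=0$. So the first two terms have degree at most $1+(6\ell-4)$. The third has degree at most $2+(6\ell-5)$, and the fourth at most $6\ell-4$. This proves (b).

{\em Step 5: the number of monomials.} All coefficients above are integers. There is an absolute constant $K$ with the following two properties. For $\ell=1$, each formula has at most $K$ monomials. For $\ell\geq2$, each formula is a sum of at most $K$ terms per subdivision with $t\geq2$, where a term is a multiple of a monomial times one earlier formula for each of the $t$ intervals. Unfolding the recursion gives at most $K^{2\ell}$ monomials for each rooted plane tree with $\ell$ leaves in which no vertex has exactly one child. Such a tree has fewer than $2\ell$ vertices, so there are at most $4^{2\ell}$ of them. \eoproof

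\begin{theorem}\label{thm:main}
For $n\geq3$, the least degree of a formula for $\chv_G(N)$ on all DAGs lies between $n-2$ and $7(n-2)$. Degree at most $7(n-2)$ is achieved by a formula with integer coefficients and $2^{O(n)}$ monomials.
\end{theorem}

\boproof The lower bound is Theorem \ref{thm:lower}. Each term of (\ref{eq:cycle}) is a product of $t\geq2$ factors whose lengths add up to $|C|$. By Lemma \ref{lem:main}(a), it has degree at most $6|C|-5t\leq6|C|-10$. This is at most $7(|C|-2)$ if $|C|\geq4$. If $|C|=3$, then $\Phi(C)=\chv_G(C)$ has degree at most one. By (\ref{eq:cells}), every term of (\ref{eq:dissection}) therefore has degree at most $7(n-2)$.

The formula for $\Phi(C)$ has $2^{O(|C|)}$ monomials. The sizes of the cells of a dissection add up to less than $3n$, and there are at most $8^n$ dissections. This bounds the number of monomials. \eoproof

{\bf Remark.} Splitting $F$ into a factor supported on forward arcs and a factor supported on backward arcs is a factorization of Wiener--Hopf type; see \cite{Atk63} for the algebraic setting. The product rule was suggested by the matrix form of the Leibniz rule for divided differences \cite{Opi64}. Its role here is to distribute two conditions over separate intervals, so that each interval carries only one marker, however deep the recursion goes. \eoproof

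\begin{corollary}\label{cor:criteria}
Let $\calQ(\cdot,D)$ be a criterion of the form (\ref{eq:criterion}) and of order $q\geq3$. The least degree of a formula for $\calQ(\cdot,D)$ on all DAGs lies between $q-2$ and $7(q-2)$.
\end{corollary}

\boproof For the upper bound apply Theorem \ref{thm:main} to each term of (\ref{eq:criterion}) with $|T|\geq3$. For the lower bound take $S$ with $|S|=q$ and $w(S)\neq0$. Use the DAGs from the proof of Theorem \ref{thm:lower} on $S$, leaving the other nodes isolated. By (\ref{eq:or}), the product of all $q-2$ variables $\xi_v$ has the coefficient $\pm w(S)$ in $\calQ(\cdot,D)$. The entries for pairs and triples have degree at most one in $\xi$. \eoproof

If every node has at most $p\geq2$ parents, all entries with $|T|>p+1$ vanish. On such DAGs every criterion (\ref{eq:criterion}) thus has degree at most $7(p-1)$, independently of $n$.

\subsection{Using the entries of larger sets}

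Merging nodes into blocks turns a characteristic imset into another one.

\begin{lemma}\label{lem:blocks}
Let $S_1,\dots,S_m$ be a partition of $N$ into non-empty sets. For every DAG $G$ over $N$ there is a DAG $H$ over $\{1,\dots,m\}$ with
\[
\chv_H(P)=\chv_G\Big(\bigcup_{i\in P}S_i\Big)\qquad\text{for all }P\subseteq\{1,\dots,m\},\ |P|\geq2 .
\]
If $G$ has no immoralities, then neither has $H$.
\end{lemma}

\boproof Fix a topological order of $G$, and let $u_i$ be the last node of $S_i$. For $j\neq i$, put $j\to i$ in $H$ if $u_i$ is a child of all other nodes of $S_i\cup S_j$. In that case $u_j$ precedes $u_i$, so $H$ is acyclic. Given $P$, choose $i\in P$ with $u_i$ last. By (\ref{eq:terminal}), both sides of the equation indicate that $u_i$ is a child of all other nodes of the union.

If $G$ has no immoralities and $\chv_H(P)=1$, then the union is a clique of $G$. Hence any two members of $P$ are adjacent in $H$, which rules out immoralities in $H$. \eoproof

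\begin{corollary}\label{cor:k}
Let $3\leq k\leq n$, and allow the entries of all sets with at most $k$ elements. The least degree of a formula for $\chv_G(N)$ on all DAGs then lies between $(n-2)/(k-2)$ and $21\,(n-2)/(k-2)$.
\end{corollary}

\boproof The lower bound is Theorem \ref{thm:lower}. Put $b=\lfloor k/3\rfloor\geq(k-2)/3$, and divide $N$ into $m=\lceil n/b\rceil\geq3$ blocks of at most $b$ nodes. A union of two or three blocks has at most $k$ elements. Theorem \ref{thm:main}, applied to the DAG $H$ of Lemma \ref{lem:blocks}, gives degree at most $7(m-2)\leq7(n-2)/b$. \eoproof

\section{Formulas for decomposable models}

We now require formulas to be valid only on chordal graphs. For these, $\chv_G(N)$ indicates that $G$ is complete, and every entry is a product of entries for pairs. The graphs in the proof of Theorem \ref{thm:lower} have immoralities whenever $\xi\neq0$, so other lower bound arguments are needed.

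\subsection{The exact degree}

\begin{theorem}\label{thm:chordal}
For every chordal graph $G$ and every placement of $N$ on a convex polygon,
\begin{equation}\label{eq:chordal}
\chv_G(N)=\Big(\prod_{ab\text{ side}}x_{ab}\Big)\sum_{\Delta}(-1)^{n-3-|\Delta|}\prod_{ab\in\Delta}x_{ab},
\end{equation}
where the sum is over all dissections. This formula has degree $2n-3$. No formula for $\chv_G(N)$ on all chordal graphs that uses only the entries for pairs has smaller degree.
\end{theorem}

\boproof Orient $G$ acyclically without immoralities. In the situation of Lemma \ref{lem:ear} we then have $x_{au}x_{bu}=x_{au}x_{bu}x_{ab}$. By induction on $|C|\geq3$, it follows that $\Phi(C)$ is the product of the $x_{ab}$ over the sides of $C$. Substituting this into (\ref{eq:dissection}) and dropping repeated factors gives (\ref{eq:chordal}).

We prove the lower bound by induction on $n$, starting from $n=2$, where degree one is clearly needed. Let $n\geq3$ and let $f$ be a multilinear formula. Fix a node $v$, put $N'=N\setminus\{v\}$, and write
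\[
f=\sum_{P\subseteq N'}f_P\prod_{a\in P}x_{av},
\]
where the $f_P$ involve only pairs in $N'$. Let $G'$ be any chordal graph over $N'$. Adding $v$ with at most one neighbour gives a chordal graph that is not complete. Hence $f_P(G')=0$ for $|P|\leq1$. Joining $v$ to all of $N'$ gives a chordal graph that is complete exactly when $G'$ is. So $\sum_{|P|\geq2}f_P$ is a formula for $\chv_{G'}(N')$ on chordal graphs, of degree at most $\deg f-2$. Thus $\deg f\geq2+(2n-5)$. \eoproof

For $n=4$, formula (\ref{eq:chordal}) reads
\[
\chv_G(\{1,2,3,4\})=x_{12}\,x_{23}\,x_{34}\,x_{14}\,(x_{13}+x_{24}-1),
\]
and it fails only on the chordless cycle $1,2,3,4$. In general, dissections index the faces of the associahedron \cite{Lee89}. Up to sign, the sum in (\ref{eq:chordal}) is the reduced Euler characteristic of the complex of dissections contained in $G$.

\begin{corollary}\label{cor:criteria-chordal}
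Let $\calQ(\cdot,D)$ be a criterion of the form (\ref{eq:criterion}) and of order $q\geq3$. On chordal graphs, its least degree as a polynomial in the entries for pairs is exactly $2q-3$.
\end{corollary}

\boproof The upper bound follows term by term. Take $S$ with $|S|=q$ and $w(S)\neq0$, and consider the chordal graphs with all edges inside $S$. On these, $\calQ(G,D)-w(S)\chv_G(S)$ involves only proper subsets of $S$, so it has degree at most $2q-5$ in the entries for pairs. Now apply the lower bound of Theorem \ref{thm:chordal} to $\chv_G(S)$. \eoproof

\subsection{Degree versus number of monomials}

Formula (\ref{eq:chordal}) has exponentially many monomials, whereas a single monomial suffices at degree $\binom n2$. We show that this loss is unavoidable. The {\em graph of a monomial} has as its edges the pairs contained in some set $T$ for which $\chv_G(T)$ is a factor. On a chordal graph $G$, the monomial equals $1$ exactly when its graph is a subgraph of $G$.

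\begin{lemma}\label{lem:matching}
Let $f$ be a formula for $\chv_G(N)$ on all chordal graphs, and let $X,Y\subseteq N$ be disjoint non-empty sets of equal size. Consider the monomials of $f$ whose graph contains a perfect matching between $X$ and $Y$. Their coefficients add up to $1$.
\end{lemma}

\boproof For $L\subseteq X\cup Y$ put $\delta(L)=|L\cap X|-|L\cap Y|$. Let $\calC$ be a chain, under inclusion, of sets $L$ with $\delta(L)>0$. The empty chain is allowed. Let $G_{\calC}$ be obtained from the complete graph over $N$ by deleting, for each $L\in\calC$, all edges between $L\cap X$ and $Y\setminus L$. These two sets are non-empty, so $G_{\calC}$ is complete only for the empty chain.

The graph $G_{\calC}$ is chordal. Indeed, the nodes outside $X\cup Y$ are adjacent to all others, and $X$ and $Y$ are cliques. So an induced cycle of length at least four would consist of two nodes of $X$ and two of $Y$. This is impossible, because the neighbourhoods in $Y$ of the nodes of $X$ are nested. Consequently
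\begin{equation}\label{eq:chains}
\sum_{\calC}(-1)^{|\calC|}f(G_{\calC})=1 .
\end{equation}

Now fix a monomial. Call $L$ {\em closed} if the graph of the monomial has no edge between $L\cap X$ and $Y\setminus L$. Let $\calL$ be the family of closed sets with $\delta(L)>0$. The monomial equals $1$ on $G_{\calC}$ exactly when $\calC\subseteq\calL$. So it contributes to (\ref{eq:chains}) its coefficient multiplied by
\[
\sigma(\calL)=\sum_{\text{chains }\calC\subseteq\calL}(-1)^{|\calC|}.
\]
By Hall's theorem \cite{Hal35}, a perfect matching between $X$ and $Y$ exists if and only if no subset of $X$ has fewer neighbours in $Y$ than elements. This means $\calL=\emptyset$, and then $\sigma(\calL)=1$. It remains to show $\sigma(\calL)=0$ for $\calL\neq\emptyset$.

Unions and intersections of closed sets are closed. Let $L_0$ maximize $\delta$ among the closed sets. For $L\in\calL$ we get
\[
\delta(L\cap L_0)=\delta(L)+\delta(L_0)-\delta(L\cup L_0)\geq\delta(L)>0,
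\]
so $L\cap L_0\in\calL$. Suppose that some member of $\calL$ is not contained in $L_0$, and let $L$ be a minimal one. Every member strictly below $L$ is contained in $L\cap L_0$. Hence adding or removing $L\cap L_0$ cancels the chains through $L$ in pairs. We may therefore delete $L$ without changing $\sigma$, and the family is still stable under intersection with $L_0$. After repeating this, $L_0$ is the greatest member. Adding or removing $L_0$ then cancels all chains. \eoproof

The last paragraph of this proof is a counting version of a standard contraction argument for posets; see \cite{Bjo95}.

\begin{theorem}\label{thm:tradeoff}
Consider formulas of degree at most $d$ for $\chv_G(N)$ on all chordal graphs.
\begin{itemize}
\item[(a)] Every such formula has at least $2^{\lfloor n^2/(24d)\rfloor}$ monomials.
\item[(b)] If $2n-3\leq d\leq n^2$, there is such a formula with at most $8^{\lceil 9n^2/d\rceil}$ monomials that uses only the entries for pairs.
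\end{itemize}
In particular, the least number of monomials is $2^{\Theta(n^2/d)}$ for $2n-3\leq d\leq n^2/24$.
\end{theorem}

\boproof (a) Each entry for a triple is a product of three entries for pairs. So Theorem \ref{thm:chordal} gives $3d\geq2n-3\geq n$. Put $m=\lfloor n^2/(24d)\rfloor\leq n/8$. We may assume $m\geq1$.

There are at least $(n-2m)^{2m}/(m!)^2$ ordered pairs $(X,Y)$ of disjoint $m$-element subsets of $N$. By Lemma \ref{lem:matching}, each of them is perfectly matched in the graph of some monomial. Such a graph has at most $3d$ edges. A pair matched in it is determined by $m$ edges and an orientation of each, so one monomial accounts for at most $(6d)^m/m!$ pairs. The number of monomials is therefore at least
\[
\frac{(n-2m)^{2m}}{(6d)^m\,m!}\ \geq\ \Big(\frac{(n-2m)^2}{6dm}\Big)^m\ \geq\ \Big(\frac{9n^2/16}{n^2/4}\Big)^m\ \geq\ 2^m .
\]

(b) Put $m=\lceil9n^2/d\rceil\geq9$. If $m\geq n$, use (\ref{eq:chordal}). Otherwise divide $N$ into $m$ non-empty blocks $S_i$ of at most $2n/m$ nodes. Apply (\ref{eq:chordal}) to the graph $H$ of Lemma \ref{lem:blocks}, which gives at most $8^m$ monomials. Replace each factor $\chv_H(\{i,j\})$ by the product of the $x_{ab}$ over the pairs in $S_i\cup S_j$, and drop repeated factors. Each monomial then contains at most $n^2/m$ pairs inside blocks and at most $(2m-3)(2n/m)^2$ pairs between blocks. Its degree is at most $9n^2/m\leq d$. \eoproof

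\section{Conclusions}

We have quantified the way in which the entries for pairs and triples determine a characteristic imset. On all DAGs, the entry of an $n$-element set needs degree $\Theta(n)$ and $2^{\Theta(n)}$ monomials, and one formula attains both orders. On chordal graphs, the least degree in the edges is $2n-3$, and degree can be traded against length as described in Theorem \ref{thm:tradeoff}. These bounds concern exact formulas for the objective function. They do not by themselves lead to a faster learning algorithm.

The exact degree for general DAGs remains open between $n-2$ and $7(n-2)$. By Theorem \ref{thm:triples}, a better lower bound cannot come from a family of DAGs with a common underlying graph. It would also be interesting to know how much degree can be saved if the entry only has to be approximated.

\end{document}
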